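# Maximizing Polarization from the Topology Alone in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who wants to polarize a social network can often observe its links, but rarely the opinions of its users. Tu, Neumann and Gionis [KDD 2023] showed that, in the Friedkin–Johnsen model, such an attacker can compete with one who knows all opinions. Their guarantee needs three conditions on the unknown opinions. It also needs a budget of $k=\alpha n$ out of $n$ users for a constant $\alpha$, and its ratio is of order $\alpha^2$.

For polarization, we remove the three conditions and the restriction to linear budgets, and we reduce the loss in $\alpha$ from polynomial to polylogarithmic. Our randomized polynomial-time algorithm reads only the graph and a budget $k\le n/2$. If the average innate opinion is $1-\delta$ with $\delta\ge k/n$, its expected polarization is an $\Omega(\delta^2/\log^2(n/k))$ fraction of the full-information optimum. Each of the two losses is necessary. The factor $\delta^2$ is lost by every attacker who radicalizes users without seeing their opinions, when $1/\delta\le k\le\delta n/2$. Under the Small-Set Expansion Hypothesis, the factor $\log^2(n/k)$ is optimal for large constant $n/k$, even if the opinions are known.

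## 1 Introduction

Some attacks on social networks aim to drive users apart rather than to promote a view. Chen and Rácz [2] and Gaitonde, Kleinberg and Tardos [5] modeled such attacks with the Friedkin–Johnsen (FJ) dynamics [4]. An adversary changes the innate opinions of a few users, and the damage is measured by the resulting polarization or disagreement.

Innate opinions are private, so Tu, Neumann and Gionis [15] studied an adversary with *limited information*. This adversary sees only the graph, picks $k$ users, and *radicalizes* them by setting their opinions to $1$. Their guarantee combines two theorems. The first reduces the task to the case in which all opinions are $0$, provided that the true opinions satisfy three inequalities for every set of $k$ users. The second approximates that case, called $\alpha$-Balanced-MaxCut, for constant $\alpha=k/n$. Its ratio is of order $\alpha^2$ for small $\alpha$.

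The adversary cannot check these inequalities, and the guarantee weakens quickly as the budget shrinks. We therefore ask: *how much polarization can be caused from the topology alone, when the budget is small and the opinions are arbitrary?*

**Our contributions.** First, we give an algorithm that uses only the topology and works for every budget $k\le n/2$. Its guarantee depends on the opinions only through their average $1-\delta$. For $\delta\ge k/n$, its expected approximation ratio is $\Omega(\delta^2/\log^2(n/k))$ (Theorem 2). The benchmark is an adversary who knows all opinions and may rewrite $k$ of them arbitrarily.

Second, we derive two consequences for $k\le n/2$ (Corollary 3). For the polarization matrix, the ratio for $\alpha$-Balanced-MaxCut improves from order $\alpha^2$ to $\Omega(1/\log^2(1/\alpha))$, and $\alpha$ may depend on $n$. The same ratio holds for the polarization problem of Chen and Rácz, for all opinions. Tu et al. left it open to approximate that problem.

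Third, we show that each loss is necessary. No limited-information adversary has a ratio above $3\delta^2$ when $1/\delta\le k\le\delta n/2$ (Theorem 10). Under the Small-Set Expansion Hypothesis, a ratio of $C/\log^2(n/k)$ is NP-hard to achieve for some absolute constant $C$ and large constant $n/k$ (Theorem 11).

Fourth, we consider general positive semidefinite objectives that vanish on constant vectors, such as disagreement. Theorem 2 does not extend to them. However, for $k\le n/2$, randomization removes two of the three conditions of Tu et al. (Theorem 4).

**Related work.** The closest work is [15]. The papers [2, 5] bound the damage that an adversary can cause, and [2] evaluates heuristics. We use the polarization index of Musco, Musco and Tsourakakis [11].

Our algorithm looks for weakly connected groups of every size. The quantity it optimizes is a variant of the spectral profile of Goel, Montenegro and Tetali [6], for which Raghavendra, Steurer and Tetali [13] gave a logarithmic approximation. Our spreading constraints, and the way we accumulate small pieces, come from Bansal et al. [1]. Our Gaussian rounding is a smooth version of the orthogonal separators of Chlamtac, Makarychev and Makarychev [3]. We also use level-set truncation in the style of Maz'ya [10], ball growing as in Leighton and Rao [7], and a variant of the obstacle problem for the divisible sandpile of Levine and Peres [8]. Our hardness proof starts from a theorem of Raghavendra, Steurer and Tulsiani [14].

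We add two ingredients to these tools. One is a certificate, computed from the graph, that forces polarization for all opinion vectors at once. The other is a choice between two roundings, which avoids losing a third logarithm in the sum over group sizes.

## 2 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, positive edge weights and Laplacian $L$. In the FJ model, innate opinions $s\in[0,1]^n$ lead to the equilibrium opinions $Rs$, where $R=(I+L)^{-1}$. The matrix $R$ is symmetric and entrywise nonnegative, and $R\mathbf 1=\mathbf 1$.

For $x\in\mathbb R^n$, let $\bar x$ be the average entry and $\|x\|_0$ the size of the support. Let $x_{|X}$ agree with $x$ on $X$ and vanish elsewhere. The **polarization** and the **energy** are
$$\mathcal P(x)=\|R(x-\bar x\mathbf 1)\|_2^2,\qquad \mathcal E(x)=x^\top(I+L)x=\sum_a x_a^2+\sum_{ab\in E}w_{ab}(x_a-x_b)^2 .$$
The function $\|x\|_P=\sqrt{\mathcal P(x)}$ is a seminorm that vanishes on constant vectors.

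Throughout, $1\le k\le n/2$ and $N=\log_2(n/k)\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\operatorname{clamp}(z)=\min\{1,\max\{0,z\}\}$ and apply it entrywise. As is customary, we treat convex programs as exactly solvable and Gaussians as exactly samplable.

If $\pi\in[0,1]^n$ has sum $k$, we can sample a set of exactly $k$ nodes with marginals $\pi$. Lay intervals of lengths $\pi_a$ end to end, and keep those hit by a uniformly shifted copy of $\mathbb Z$ [9].

**Lemma 1.**

*(a) Let $h\in\mathbb R^n$, $t\ge0$, $\Delta>0$ and $f=\operatorname{clamp}((h-t\mathbf 1)/\Delta)$. Then $\Delta\,\mathcal E(f)\le f^\top(I+L)h$.*

*(b) Let $r$ range over powers of two, and let $\|y_r\|_\infty\le1$ and $\|y_r\|_1\le4r$. Then $\|\sum_rc_ry_r\|_2^2\lesssim\sum_r r c_r^2$ for all reals $c_r$.*

Proofs that do not appear in the main text are in Appendix A.

## 3 Problem definition and algorithms

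Let $s_0\in[0,1]^n$ be the initial opinions. For $X\subseteq V$, let $s_X$ equal $1$ on $X$ and $s_0$ elsewhere.

**Problem.** *Given $G$ and $k$, but not $s_0$, choose a set $X$ of $k$ users so that $\mathcal P(s_X)$ is large.*

The set $X$ may be random, and it may contain users whose opinion is already $1$. The vector $s_0$ is fixed before the random choices are made. We compare with
$$\mathrm{OPT}(s_0)=\max\{\mathcal P(s): s\in[0,1]^n,\ \|s-s_0\|_0\le k\}.$$
This is the optimum in the problem of Chen and Rácz [2]. It is at least $\max_{|X|=k}\mathcal P(s_X)$, so it also bounds the full-information optimum of [15].

### 3.1 Limited versus full information

Our main result is the following.

**Theorem 2.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given only $G$ and $1\le k\le n/2$, it outputs a set $X$ of $k$ users such that, for every $s_0\in[0,1]^n$ and $\delta=1-\bar s_0$,*
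$$\mathbb E\,\mathcal P(s_X)\ \ge\ \frac{c\,\delta^2\min\{1,\delta n/k\}}{\log_2^2(n/k)}\;\mathrm{OPT}(s_0).$$

The algorithm does not need to know $\delta$. The minimum equals $1$ whenever $\delta\ge k/n$. For example, if the average opinion is at most $0.9$, the ratio is $\Omega(1/\log^2(n/k))$, however the opinions are spread over the network.

The $\alpha$-Balanced-MaxCut problem for a matrix $A$ asks to maximize $\frac14x^\top Ax$ over $x\in\{-1,1\}^n$ with $\alpha n$ positive entries. For the polarization matrix, this means maximizing $\mathcal P(\mathbf 1_X)$ over $|X|=\alpha n$. By taking complements we may assume $\alpha\le1/2$.

**Corollary 3.** *For $1\le k=\alpha n\le n/2$, the following problems have randomized polynomial-time algorithms with expected ratio $\Omega(1/\log^2(1/\alpha))$:*

*(a) $\alpha$-Balanced-MaxCut for the polarization matrix;*

*(b) maximizing $\mathcal P(s)$ over $s\in[0,1]^n$ with $\|s-s_0\|_0\le k$, for arbitrary $s_0\in[0,1]^n$, without reading $s_0$.*

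*Proof.* For (a), apply Theorem 2 with $s_0=\mathbf 0$. For (b), compute $X$ and toss a fair coin to decide whether all its opinions become $1$ or all become $0$. The map $s\mapsto\mathbf 1-s$ preserves $\mathcal P$. Hence, for one outcome of the coin, Theorem 2 applies with $\delta\ge1/2\ge k/n$. ∎

Theorem 2 fails for the disagreement $s^\top RLRs$. Take $n/2$ isolated users with opinion $0$, and $n/4$ disjoint unit edges. On $k\le n/4$ random edges both endpoints have opinion $0$, and on the other edges both have opinion $1$. The average opinion is at most $1/2$. An informed adversary creates disagreement on $k$ edges, whereas an uninformed radicalizing adversary does so on at most $4k^2/n$ edges in expectation.

For general objectives, we prove the following weaker statement.

**Theorem 4.** *Let $A$ be symmetric positive semidefinite with $A\mathbf 1=\mathbf 0$, and let $k\le n/2$. From $A$ and a $\beta$-approximate maximizer of $\mathbf 1_X^\top A\mathbf 1_X$ over $|X|=k$, one can sample in polynomial time a set $X$ of $k$ users with the following property. Suppose that $\mathbf 1-s_0=y+e$, where*

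- *$y\in[\vartheta b,b]^n$ for some $b>0$ and $\vartheta\in(0,1]$, and*
- *$e_{|Y}^\top Ae_{|Y}\le\gamma\, s_0^\top As_0$ for some $\gamma\ge0$ and all sets $Y$ of size $k$.*

*Then*
$$\mathbb E\,s_X^\top As_X\ \gtrsim\ \frac{\beta\vartheta^2}{1+\gamma}\max_{|Y|=k}s_Y^\top As_Y .$$

For constant $y$, the hypothesis is the second of the three conditions in [15], except that $\gamma$ may exceed $1$. The other two conditions are not needed. In exchange, the guarantee holds in expectation and up to an absolute constant. The choice $e=\mathbf 0$ covers every $s_0\in[0,1-\vartheta]^n$.

### 3.2 Finding influential users

We now prove Theorem 2. The algorithm uses two kinds of objects, both defined by the graph alone.

A **trap** is a vector $f\in[0,1]^n$ whose *core* $Z_f=\{a:f_a=1\}$ is nonempty. Its *strength* is $\tau_f=|Z_f|/\mathcal E(f)$. A strong trap describes a group that is weakly tied to the rest of the network. Let $\mathcal R$ be the set of powers of two in $[1,n/2]$. For $r\in\mathcal R$, put $m_r=\min\{2r,n/2\}$ and
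$$\tau(r)=\max\{r/\mathcal E(f):\ f\text{ is a trap},\ |Z_f|\ge r,\ \|f\|_0\le m_r\}.$$

A **witness** is a nonzero vector $\psi\ge0$ with $\|\psi\|_0\le0.8n$. We associate with it
$$v=(I+L)\psi,\qquad p=\min\Big\{\frac12,\frac{k}{\|\psi\|_0}\Big\},\qquad \operatorname{score}(\psi)=\|\psi\|_1^2\,\min\Big\{\frac{p^2}{\|v\|_2^2},\frac{k}{\|v\|_1^2}\Big\}.$$

**Algorithm.**

1. For each $r\in\mathcal R$, find a trap by rounding a semidefinite program (Lemma 8).
2. Convert each trap into a witness (Lemma 6).
3. Form one more witness as a weighted sum of those with $r\le k$ (Lemma 9). Let $\psi$ be the witness with the highest score among all those computed.
4. Let $W=\{a:\psi_a\ge\bar\psi/2\}$, $\lambda=(k-p|W|)/n$ and $\pi=p\mathbf 1_W+\lambda\mathbf 1$.
5. With probability $1/2$, return a uniformly random set of $k$ users. Otherwise, return a set of $k$ users with marginals $\pi$.

The set $W$ lies in the support of $\psi$, so $0\le\lambda\le1/2$. Hence $\pi\in[0,1]^n$, and its sum is $k$.

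**Analysis.** The opinions enter only in the next lemma. It shows that a witness with a high score forces polarization, wherever the opinions lie.

**Lemma 5.** *For every witness $\psi$ and every $s_0\in[0,1]^n$ with $\delta=1-\bar s_0$, Steps 4 and 5 give*
$$\mathbb E\,\mathcal P(s_X)\gtrsim\mathcal P(s_0)+\delta^2\min\{1,\delta n/k\}\operatorname{score}(\psi).$$

*Proof.* Let $u=\mathbf 1-s_0$ and $\Lambda=(\mathbb E\,\mathcal P(s_X))^{1/2}$. We have $\mathbf 1-s_X=u-u_{|X}$. Jensen's inequality, applied to the two branches of Step 5, gives
$$(1-k/n)\|u\|_P\le\sqrt2\Lambda,\qquad\|(1-\lambda)u-p\,u_{|W}\|_P\le\sqrt2\Lambda .$$
By the triangle inequality,
$$\|s_0\|_P=\|u\|_P\lesssim\Lambda\qquad\text{and}\qquad p\,\|u_{|V\setminus W}\|_P\lesssim\Lambda.\tag{1}$$
It remains to bound the score. We may assume $\delta>0$. The entries of $u$ are nonnegative and sum to $\delta n$.

*Case 1: $\sum_{a\notin W}u_a\ge\delta n/10$.* Let $y=u_{|V\setminus W}$. Then
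$$\psi^\top(y-\bar y\mathbf 1)=\sum_{a\notin W}(\psi_a-\bar\psi)u_a\le-\frac{\bar\psi}2\cdot\frac{\delta n}{10}=-\frac{\delta\|\psi\|_1}{20}.$$
The left side equals $v^\top R(y-\bar y\mathbf 1)$, so its absolute value is at most $\|v\|_2\|y\|_P$. By (1),
$$\Lambda^2\gtrsim\delta^2p^2\|\psi\|_1^2/\|v\|_2^2\ge\delta^2\operatorname{score}(\psi).$$

*Case 2: $\sum_{a\in W}u_a\ge0.9\,\delta n$.* We show that the network is already polarized. Let $f=\operatorname{clamp}(2\psi/\bar\psi)$ and $e=u-\delta\mathbf 1$. The vector $f$ equals $1$ on $W$ and has at most $0.8n$ nonzero entries, so $f^\top e\ge\delta n/10$. Lemma 1(a) gives $\mathcal E(f)\le2\|v\|_1/\bar\psi$. Also, $\|e\|_2^2\le\|u\|_2^2\le\delta n$. Applying Cauchy–Schwarz twice,
$$(\delta n/10)^2\le\mathcal E(f)\;e^\top Re\le\frac{2n\|v\|_1}{\|\psi\|_1}\sqrt{\delta n}\;\|u\|_P .$$
By (1),
$$\Lambda^2\gtrsim\delta^3n\|\psi\|_1^2/\|v\|_1^2\ge\delta^2(\delta n/k)\operatorname{score}(\psi).\qquad∎$$

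A trap $f$ need not be a good witness, because small energy does not control $(I+L)f$. An obstacle problem provides this control while barely enlarging the support.

**Lemma 6.** *Given a trap $f$ with $\|f\|_0\le0.6n$, one can compute in polynomial time a witness $\psi$ with*
$$\|\psi\|_0\le\tfrac43\|f\|_0,\qquad\|\psi\|_1\ge|Z_f|\tau_f/16,\qquad\|v\|_\infty\le1,\qquad\|v\|_1\le2|Z_f| .$$
*It satisfies $\operatorname{score}(\psi)\gtrsim\min\{1,k/\|f\|_0\}^2\,|Z_f|\,\tau_f^2$.*

Next, we bound what any adversary can add. Let
$$B=\max\{\|x\|_P:\|x\|_\infty\le1,\ \|x\|_1\le k\},\qquad T_r=\min\{k,r\}^2\,\tau(r)^2/r .$$

**Lemma 7.** $B^2\lesssim\sum_{r\in\mathcal R}T_r$.

Gaussian rounding loses a factor $N$ in strength, and hence $N^2$ in $T_r$. There are up to $N$ sizes $r>k$, so keeping only the best size would lose $N^3$. The next lemma avoids this. For large $r$, it either finds a trap much smaller than $r$, on which the budget is better concentrated, or loses much less strength.

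**Lemma 8.** *Let $r\in\mathcal R$ and $\rho=\max\{k,r/N\}$. In polynomial time, with failure probability at most $1/(2n)$, one can find a trap $f$ with $\|f\|_0\le0.6n$ that satisfies one of the following:*

- *(L) $\ \|f\|_0\le4\rho$, $\ |Z_f|\gtrsim\|f\|_0+\min\{r,\rho\}$, and $\tau_f\gtrsim\tau(r)/N$.*
- *(H) $\ r>k$, $\ k\le\|f\|_0\le3r$, $\ |Z_f|\ge\|f\|_0/N^{1/3}$, and $\tau_f\gtrsim\tau(r)/N^{1/3}$.*

**Lemma 9.** *With probability at least $1/2$, Steps 1–3 find a witness with score $\gtrsim B^2/N^2$.*

*Proof.* With probability at least $1/2$, all calls to Lemma 8 succeed. Assume this, and let $S$ be the highest score in Step 3. By Lemma 7, it suffices to show that $\sum_rT_r\lesssim N^2S$.

*Sizes $r>k$.* Here $k\le\rho\le r$. In case (L), Lemma 6 gives $S\gtrsim k^2\tau(r)^2/(\rho N^2)$. Thus
$$T_r\lesssim\frac\rho r N^2S\le\Big(\frac krN^2+N\Big)S .$$
In case (H), Lemma 6 gives
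$$S\gtrsim\frac{k^2}{\|f\|_0^2}\cdot\frac{\|f\|_0}{N^{1/3}}\cdot\frac{\tau(r)^2}{N^{2/3}}\ge\frac{T_r}{3N}.$$
There are at most $N$ such sizes, and $\sum_{r>k}k/r\le2$. Hence $\sum_{r>k}T_r\lesssim N^2S$.

*Sizes $r\le k$.* Case (L) holds with $\rho=k$. So $r\lesssim\|f\|_0\le4k$ and $|Z_f|\gtrsim\|f\|_0$. Put the trap in class $\ell$ if $2^\ell\le\|f\|_0<2^{\ell+1}$. In each nonempty class keep the strongest trap. Call its strength $\tau_\ell$ and its witness $\psi_\ell$. The sizes $r$ that lead to class $\ell$ are distinct powers of two of order at most $2^\ell$. Therefore
$$\sum_{r\le k}T_r=\sum_{r\le k}r\,\tau(r)^2\lesssim N^2\sum_\ell2^\ell\tau_\ell^2 .$$
At most three classes have $2^\ell>n/8$. For each of them, $2^\ell\tau_\ell^2\lesssim S$ by Lemma 6.

If other classes exist, sum over them to define $\psi=\sum_\ell\tau_\ell\psi_\ell$ and $Q=\sum_\ell2^\ell\tau_\ell^2$. This $\psi$ is the additional witness of Step 3. Indeed,
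$$\|\psi\|_0\le\tfrac43\sum_\ell2^{\ell+1}\le\min\{2n/3,\,22k\},$$
which also shows $p\gtrsim1$. Lemma 6 gives $\|\psi\|_1\gtrsim Q$, and with Lemma 1(b) it gives $\|v\|_2^2\lesssim Q$. By Cauchy–Schwarz, $\|v\|_1\le4\sum_\ell2^\ell\tau_\ell\lesssim\sqrt{kQ}$. Thus $S\ge\operatorname{score}(\psi)\gtrsim Q$. ∎

*Proof of Theorem 2.* If a call to Lemma 8 fails, return any set of $k$ users. Lemmas 5 and 9 give
$$\mathbb E\,\mathcal P(s_X)\gtrsim\mathcal P(s_0)+\delta^2\min\{1,\delta n/k\}\,B^2/N^2 .$$
The triangle inequality gives $\mathrm{OPT}(s_0)\le2\mathcal P(s_0)+2B^2$, and the theorem follows. ∎

### 3.3 Lower bounds and computational hardness

The factor $\delta^2$ is caused by the missing information. It is lost even with unlimited computing time.

**Theorem 10.** *Let $\delta\in(0,1]$, let $n/2$ and $\delta n/2$ be integers, and let $1/\delta\le k\le\delta n/2$. There is an unweighted graph on $n$ nodes such that, for every distribution of sets $X$ of size $k$, some $s_0\in\{0,1\}^n$ with $\bar s_0=1-\delta$ satisfies*
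$$\mathbb E\,\mathcal P(s_X)\le3\delta^2\max_{|Y|=k}\mathcal P(s_Y).$$

The factor $\log^2(n/k)$ has a computational cause. The Small-Set Expansion Hypothesis [12] asserts that for every $\eta>0$ there is $\mu>0$ for which the following is NP-hard: distinguish graphs in which some set of volume $\mu$ has expansion at most $\eta$ from graphs in which all such sets have expansion at least $1-\eta$.

**Theorem 11.** *Assume the Small-Set Expansion Hypothesis. There is an absolute constant $C$ such that, for every sufficiently large integer $q$, it is NP-hard to approximate $\max_{|X|=k}\mathcal P(\mathbf 1_X)$ with ratio $C/\log^2q$ on weighted graphs with $q\le n/k\le q+1$.*

This is the case $s_0=\mathbf 0$, in which the opinions are known. So, under the hypothesis and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Corollary 3(a) is optimal up to a constant factor for small constant $\alpha$.

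## 4 Conclusion

When the average opinion is bounded away from $1$ and $k\le n/2$, the topology suffices to approximate the maximum polarization within $O(\log^2(n/k))$ in expectation. For large constant $n/k$, under the complexity assumptions above, knowing the opinions does not improve this worst-case order. In this model, keeping opinions private is therefore a weak defense if the graph is public.

Our two lower bounds use different instances, and we have not shown that their product is necessary. We also do not know the right ratio for $k>\delta n$. Finally, we did not optimize the constants or the running time, and a practical version of the algorithm remains to be found.

## References

[1] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. FOCS 2011. arXiv:1110.4319.

[2] M. F. Chen, M. Z. Rácz. Network disruption: maximizing disagreement and polarization in social networks. arXiv:2003.08377.

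[3] E. Chlamtac, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. FOCS 2006.

[4] N. E. Friedkin, E. C. Johnsen. Social influence and opinions. J. Math. Sociol., 1990.

[5] J. Gaitonde, J. Kleinberg, É. Tardos. Adversarial perturbations of opinion dynamics in networks. EC 2020. arXiv:2003.07010.

[6] S. Goel, R. Montenegro, P. Tetali. Mixing time bounds via the spectral profile. Electron. J. Probab., 2006.

[7] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.

[8] L. Levine, Y. Peres. Laplacian growth, sandpiles and scaling limits. Bull. AMS, 2017. arXiv:1611.00411.

[9] W. G. Madow. On the theory of systematic sampling, II. Ann. Math. Statist., 1949.

[10] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[11] C. Musco, C. Musco, C. E. Tsourakakis. Minimizing polarization and disagreement in social networks. WWW 2018.

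[12] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.

[13] P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC 2010.

[14] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.

[15] S. Tu, S. Neumann, A. Gionis. Adversaries with limited information in the Friedkin–Johnsen model. KDD 2023. arXiv:2306.10313.

## A Omitted proofs

### A.1 Proof of Lemma 1

(a) The entry $\Delta f_a$ is a nondecreasing $1$-Lipschitz function of $h_a$. Hence $(f_a-f_b)(h_a-h_b)\ge\Delta(f_a-f_b)^2$. Since $t\ge0$, we also have $f_ah_a\ge\Delta f_a^2$. Sum over edges and nodes.

(b) For $r\le r'$ we have $|y_r^\top y_{r'}|\le4r$. Therefore
$$|c_rc_{r'}\,y_r^\top y_{r'}|\le2\sqrt{r/r'}\,(rc_r^2+r'c_{r'}^2).$$
Summing the geometric series proves the claim. ∎

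### A.2 Proof of Theorem 4

Write $\|x\|=\sqrt{x^\top Ax}$, $u=\mathbf 1-s_0$ and $B_k=\max_{|X|=k}\|\mathbf 1_X\|$. Note that $\|u\|=\|s_0\|$.

For $|Y|\le k$, let $\lambda=(k-|Y|)/(n-|Y|)\le k/n$ and $\pi^Y=\lambda\mathbf 1+(1-\lambda)\mathbf 1_Y$. This vector is an average of indicators of $k$-sets, so $\|\mathbf 1_Y\|\le2B_k$. For $|X|=k$, the vector $y_{|X}/b$ is an average of indicators of subsets of $X$. Thus
$$\|s_X\|=\|u-y_{|X}-e_{|X}\|\le(1+\sqrt\gamma)\|s_0\|+2bB_k.\tag{2}$$

Let $X_0$ be the given approximate maximizer, and let $Y=\{a\in X_0:(A\mathbf 1_{X_0})_a>0\}$. Then $y_{|Y}^\top A\mathbf 1_{X_0}\ge\vartheta b\|\mathbf 1_{X_0}\|^2$. By Cauchy–Schwarz, $\|y_{|Y}\|\ge\vartheta b\sqrt\beta B_k$.

With equal probability, return a uniform $k$-set or a $k$-set with marginals $\pi^Y$. Let $\Lambda^2=\mathbb E\|s_X\|^2$. As in (1), the first branch gives $\|s_0\|\lesssim\Lambda$. In the second branch,
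$$\mathbb E(\mathbf 1-s_X)=(1-\lambda)u-\mathbb E\,e_{|X}+\lambda e-(1-\lambda)y_{|Y},$$
and this vector has seminorm at most $\sqrt2\Lambda$.

By convexity, $\|\mathbb E\,e_{|X}\|\le\sqrt\gamma\|s_0\|$. The same bound holds for $\|\lambda e\|$, because $(k/n)e$ is the mean of $e_{|X}$ over uniform $k$-sets. It follows that $\vartheta b\sqrt\beta B_k\lesssim(1+\sqrt\gamma)\Lambda$. Substituting in (2) proves the theorem. ∎

### A.3 Proof of Lemma 6

Write $Z=Z_f$, $\omega=3|Z|/(4\|f\|_0)\le3/4$ and $b=\mathbf 1_Z-\omega\mathbf 1$. Let $\psi$ solve the convex quadratic program
$$\min_{\psi\ge0}\ \tfrac12\mathcal E(\psi)-b^\top\psi .$$
The optimality conditions say that $v=(I+L)\psi\ge b$, with equality on the support of $\psi$. Outside the support, $v_a=-\sum_cw_{ac}\psi_c\le0$. Hence $-\omega\mathbf 1\le v\le\mathbf 1_Z$, and $\|v\|_\infty\le1$.

We have $\sum_av_a=\|\psi\|_1\ge0$, and the positive entries of $v$ sum to at most $|Z|$. So $\|v\|_1\le2|Z|$. Moreover, $0\le\sum_av_a\le|Z|-\omega\|\psi\|_0$, which gives $\|\psi\|_0\le\frac43\|f\|_0\le0.8n$.

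Since $\mathcal E(\psi)=b^\top\psi$, the optimal value is $-\frac12b^\top\psi$. We have $b^\top f\ge|Z|/4$, so the best nonnegative multiple of $f$ has value at most $-|Z|^2/(32\,\mathcal E(f))$. Therefore $\|\psi\|_1\ge b^\top\psi\ge|Z|\tau_f/16$.

Finally, let $p'=\min\{1,k/\|f\|_0\}$. The bound on the score follows from $p\ge p'/2$, $\|v\|_2^2\le2|Z|$ and
$$\frac{k}{\|v\|_1^2}\ge\frac{k}{4|Z|^2}\ge\frac{p'^2}{4|Z|}.\qquad∎$$

### A.4 Proof of Lemma 7

Let $\|x\|_\infty\le1$ and $\|x\|_1\le k$. Since $R$ is doubly stochastic, $Rx$ obeys the same bounds. Let $\mu$ be a median entry of $Rx$. At least $n/2$ entries have absolute value at least $|\mu|$, so $|\mu|\le2k/n\le1$.

Put $x'=x-\mu\mathbf 1$ and $h=Rx'$. Then $\|x'\|_\infty\le2$, $\|x'\|_1\le3k$ and $\mathcal P(x)\le\|h\|_2^2$. The positive and negative parts of $h$ each have at most $n/2$ nonzero entries. By the symmetry $x\mapsto-x$, it suffices to bound the positive part $h_+$.

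Let $t_1\ge\dots\ge t_n\ge0$ be the entries of $h_+$. For $r\in\mathcal R$, let $\Delta_r=t_r-t_{2r}$. If $\Delta_r>0$, let $f_r=\operatorname{clamp}((h-t_{2r}\mathbf 1)/\Delta_r)$. The largest $r\in\mathcal R$ has $t_{2r}=0$, so $h_+=\sum_r\Delta_rf_r$.

Each $f_r$ is a trap with at least $r$ core nodes and at most $m_r$ nonzero entries. By Lemma 1(a),
$$\Delta_r\,\frac r{\tau(r)}\le\Delta_r\,\mathcal E(f_r)\le f_r^\top x'\le4\min\{k,r\}.$$
Lemma 1(b) now gives $\|h_+\|_2^2\lesssim\sum_rr\Delta_r^2\lesssim\sum_rT_r$. ∎

### A.5 Proof of Lemma 8

We write $|\cdot|$ for the Euclidean norm of a vector. Solve the following program over vectors $F_a\in\mathbb R^n$:
$$\begin{aligned}\min\quad&\mathcal E(F)=\sum_a|F_a|^2+\sum_{ab\in E}w_{ab}|F_a-F_b|^2\\ \text{s.t.}\quad&r\le\sum_a|F_a|^2\le2r,\qquad|F_a|^2\le1\quad\text{for all }a,\\&\sum_b\min\{|F_a-F_b|^2,|F_a|^2\}\ge(n-m_r)|F_a|^2\quad\text{for all }a.\end{aligned}$$
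With one auxiliary variable for each minimum, this is a semidefinite program in the Gram matrix. Every trap in the definition of $\tau(r)$ is a feasible one-dimensional solution. So the optimum satisfies $\tau:=r/\mathcal E(F)\ge\tau(r)$.

For $F_a\ne0$, let $\operatorname{Ball}(a,\varepsilon)=\{b:|F_b-F_a|\le\varepsilon|F_a|\}$. In the last constraint, each $b\in\operatorname{Ball}(a,1/3)$ contributes at most $|F_a|^2/9$. Hence
$$|\operatorname{Ball}(a,1/3)|\le\tfrac98m_r\le\min\{3r,\,9n/16\}.\tag{3}$$

Let $\varepsilon_i=12^{-i}/3$. A node $a$ with $F_a\ne0$ is *heavy* if $|\operatorname{Ball}(a,\varepsilon_3)|>3\rho$, and *light* otherwise. The *mass* of a set $U$ is $\sum_{a\in U}|F_a|^2$. Either the heavy nodes or the light nodes have mass at least $r/2$.

#### A.5.1 The heavy nodes have mass at least $r/2$

We obtain (H). By (3), $r>\rho\ge k$. Let $K=N^{1/3}$. For a heavy node $a$, we have $|\operatorname{Ball}(a,\varepsilon_0)|/|\operatorname{Ball}(a,\varepsilon_3)|\le r/\rho\le K^3$. So some $\varepsilon\in\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$ satisfies
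$$|\operatorname{Ball}(a,12\varepsilon)|\le K\,|\operatorname{Ball}(a,\varepsilon)|.\tag{4}$$
Fix one of these radii for which the set $U$ of heavy nodes satisfying (4) has mass at least $r/6$. Note that $\varepsilon\le1/36$.

Choose a maximal set $U_0\subseteq U$ whose balls $\operatorname{Ball}(c,\varepsilon)$ are pairwise disjoint. For $c\in U_0$, define
$$f^c_b=\operatorname{clamp}\Big(4-\frac{|F_b-F_c|}{\varepsilon|F_c|}\Big).$$
The core of $f^c$ is $\operatorname{Ball}(c,3\varepsilon)$, and its support lies in $\operatorname{Ball}(c,4\varepsilon)$. By heaviness, (3) and (4), each $f^c$ meets all the size requirements of (H) and has $\|f^c\|_0\le0.6n$. We show that one of these traps is strong.

*The cores cover $U$.* For $a\in U$, maximality gives $c\in U_0$ with $|F_a-F_c|\le\varepsilon(|F_a|+|F_c|)$. This implies $|F_a-F_c|\le3\varepsilon|F_c|$ and $|F_a|\le2|F_c|$. Therefore
$$\sum_{c\in U_0}|F_c|^2\,|Z_{f^c}|\ge r/24.\tag{5}$$

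*Each node $b$ lies in at most $K$ supports.* Among the centers whose support contains $b$, let $c$ have the smallest $\varepsilon$-ball, and let $c'$ be any of them. Then $\frac89|F_{c'}|\le|F_b|\le\frac{10}9|F_c|$. So every $d\in\operatorname{Ball}(c',\varepsilon)$ satisfies
$$|F_d-F_c|\le5\varepsilon|F_{c'}|+4\varepsilon|F_c|\le12\varepsilon|F_c|.$$
Thus the disjoint balls $\operatorname{Ball}(c',\varepsilon)$ all lie in $\operatorname{Ball}(c,12\varepsilon)$. By (4), there are at most $K$ of them.

Finally, $|F_c|f^c_b\le2|F_b|$ and $|F_c|\,|f^c_a-f^c_b|\le|F_a-F_b|/\varepsilon$. Each node contributes to at most $K$ of the energies, and each edge to at most $2K$. Hence
$$\sum_{c\in U_0}|F_c|^2\,\mathcal E(f^c)\lesssim K\,\mathcal E(F)=Kr/\tau .$$
Comparing with (5), the strongest $f^c$ has strength $\gtrsim\tau/K$.

#### A.5.2 The light nodes have mass at least $r/2$

We obtain (L) by collecting pieces. Call a vector *small* if it has at most $\min\{4\rho,0.6n\}$ nonzero entries.

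**Claim.** *There is an absolute constant $c_1\in(0,1/2]$ with the following property. Given $Y\subseteq V$ with $|Y|\le r/4$, one can find in polynomial time, with failure probability at most $1/(2n^2)$, a small trap $f$ with*
$$|Z_f\setminus Y|\ge c_1\big(\|f\|_0+\tau\,\mathcal E(f)/N\big).$$

*Proof.* Let $\eta=\varepsilon_3/3$ and $t=C_0\sqrt N$, where $C_0\ge2$ is an absolute constant fixed below. Let $g$ be a standard Gaussian vector and $\kappa=\Pr[g_1\ge t]$. Standard tail estimates give $\kappa\ge e^{-t^2/2}/(4t)$ and $\Pr[g_1>t-1/t]\lesssim\kappa$.

Let $\theta(z)=\operatorname{clamp}(1+t(z-t))$. Let $\xi$ equal $1$ on $[1,1+\eta]$, vanish outside $(1-\eta,1+2\eta)$, and be linear on the two remaining intervals. Put $\hat F_a=F_a/|F_a|$, taking any unit vector if $F_a=0$. For each *scale* $\sigma\in\{(1+\eta)^j:j\in\mathbb Z\}$, define
$$f^\sigma_a=\xi_a\theta_a,\qquad\xi_a=\xi(|F_a|/\sigma),\qquad\theta_a=\theta(\langle\hat F_a,g\rangle).$$
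For each node $a$, only $O(1)$ scales have $\xi_a\ne0$. All of them are within a factor $2$ of $|F_a|$.

*Cost.* Expand $\theta$ in normalized Hermite polynomials, with coefficients $\hat\theta_j$. Let $z=\langle\hat F_a,\hat F_b\rangle$. Since $1-z^j\le j(1-z)$,
$$\mathbb E(\theta_a-\theta_b)^2=2\sum_j\hat\theta_j^2(1-z^j)\le|\hat F_a-\hat F_b|^2\;\mathbb E\,\theta'(g_1)^2\lesssim t^2\kappa\,|\hat F_a-\hat F_b|^2 .$$
Consider an edge $ab$ and a scale at which, say, $\xi_a\ne0$. We have
$$f^\sigma_a-f^\sigma_b=\xi_a(\theta_a-\theta_b)+(\xi_a-\xi_b)\theta_b .$$
Also, $|\hat F_a-\hat F_b|\le2|F_a-F_b|/|F_a|$, $|\xi_a-\xi_b|\le|F_a-F_b|/(\eta\sigma)$ and $\mathbb E\theta_b^2\lesssim\kappa$. Thus
$$\sigma^2\,\mathbb E(f^\sigma_a-f^\sigma_b)^2\lesssim t^2\kappa|F_a-F_b|^2 .$$
For each node, $\sum_\sigma\sigma^2\Pr[f^\sigma_a\ne0]\lesssim\kappa|F_a|^2$. Summing over edges and nodes, and using $\tau\mathcal E(F)=r$, we get
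$$\sum_\sigma\sigma^2\,\mathbb E\big[\|f^\sigma\|_0+\tau\,\mathcal E(f^\sigma)/N\big]\lesssim\kappa r.\tag{6}$$

*Gain.* Fix a light node $a\notin Y$ and the scale with $\sigma\le|F_a|<(1+\eta)\sigma$. The event $\langle\hat F_a,g\rangle\ge t$ has probability $\kappa$ and implies $f^\sigma_a=1$. We show that, given this event, $f^\sigma$ is small with probability at least $1/2$.

Call $b$ *near* if $|\hat F_a-\hat F_b|\le\eta$, and *far* otherwise. If $b$ is in the support of $f^\sigma$, then $|F_b|$ and $|F_a|$ differ by at most $2\eta\sigma$. If $b$ is also near, then $|F_b-F_a|\le3\eta|F_a|$. By lightness and (3), there are at most $\min\{3\rho,9n/16\}$ such nodes.

If $b$ is far, then $|\hat F_a+\hat F_b|^2\le4-\eta^2$. Hence
$$\Pr\big[\langle\hat F_a,g\rangle\ge t,\ \theta_b>0\big]\le\exp\Big(-\frac{(2t-1/t)^2}{2(4-\eta^2)}\Big)\lesssim\kappa\,t\,e^{-\eta^2t^2/8}.$$
The constant in the last step does not depend on $C_0$. Since $k/n=2^{-N}$ and $N\ge1$, we can fix $C_0$ so that this probability is at most $\kappa k/(100n)$. By Markov's inequality, with conditional probability at least $1/2$, the support contains at most $k/50$ far nodes. In that case $f^\sigma$ is small.

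The light nodes outside $Y$ have mass at least $r/4$, and $\sigma^2\ge|F_a|^2/2$. So
$$\sum_\sigma\sigma^2\,\mathbb E\big[\,|Z_{f^\sigma}\setminus Y|\cdot\mathbb 1\{f^\sigma\text{ small}\}\big]\ge\kappa r/16.\tag{7}$$

*Sampling.* Define
$$\Gamma_\sigma=|Z_{f^\sigma}\setminus Y|\cdot\mathbb 1\{f^\sigma\text{ small}\}-c_1\big(\|f^\sigma\|_0+\tau\mathcal E(f^\sigma)/N\big).$$
For small enough $c_1$, (6) and (7) give $\sum_\sigma\sigma^2\,\mathbb E\Gamma_\sigma\ge\kappa r/32$. Only $O(n)$ scales can give $f^\sigma\ne0$. They satisfy $\sigma\le2$, so their squares sum to $O(1)$. Hence $\mathbb E\Gamma_\sigma\gtrsim\kappa$ for one of them.

As $\Gamma_\sigma\le n$, this scale has $\Pr[\Gamma_\sigma>0]\gtrsim\kappa/n\ge n^{-O(1)}$. We try all these scales with polynomially many independent vectors $g$. With the required probability, some trial has $\Gamma_\sigma>0$, and its vector $f^\sigma$ proves the claim. ∎

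Now let $y=c_1\min\{r,\rho\}/2\le r/4$, and start with $Y=\emptyset$. While $|Y|<y$, apply the claim and add the core of the new piece to $Y$. Each round adds a node, so there are at most $n$ rounds. The total failure probability is at most $1/(2n)$.

If the last piece adds at least $y$ nodes, it satisfies (L) by itself. Otherwise $y\le|Y|<2y$, and we return the entrywise maximum $f$ of all pieces. Its core is $Y$. Both $\|\cdot\|_0$ and $\mathcal E$ are subadditive under entrywise maxima. Summing the claim over the rounds therefore gives
$$\|f\|_0+\tau\,\mathcal E(f)/N\le|Y|/c_1<\min\{r,\rho\}.$$
Since $r\le n/2$, the trap $f$ is small, and it satisfies (L). ∎

### A.6 Proof of Theorem 10

Let $G$ consist of two disjoint cliques of size $n/2$. For $s\in[0,1]^n$, let $d(s)$ be the difference between the sums of $s$ over the two cliques. On vectors that sum to zero on each clique, $L$ acts as multiplication by $n/2$. The component of $s$ in this subspace has squared norm at most $n/4$. Hence
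$$d(s)^2/n\le\mathcal P(s)\le(d(s)^2+1)/n .$$

Independently in each clique, give opinion $0$ to a uniformly random set of $\delta n/2$ users, and opinion $1$ to the others. An informed adversary radicalizes $k$ users with opinion $0$ in one clique and obtains at least $k^2/n$.

For a fixed $k$-set $X$, the number $d(s_X)$ is the difference of two independent hypergeometric variables whose means sum to $\delta k$. Each has variance at most its mean. Since $\delta k\ge1$,
$$\mathbb E_{s_0}\mathcal P(s_X)\le(\delta^2k^2+\delta k+1)/n\le3\delta^2k^2/n .$$
Average over $X$, and choose $s_0$ for which the expectation over $X$ is at most this bound. ∎

### A.7 Proof of Theorem 11

View a weighted graph $H$ as a symmetric probability distribution on ordered pairs of nodes, with marginal $\mu$. We may assume that $\mu$ is positive. Let $\partial S=H(S,V_H\setminus S)$. Let $g,g'$ be standard Gaussians with correlation $1-\varepsilon/2$. Define $\Phi_\varepsilon(z)=\Pr[g'<t\mid g\ge t]$, where $\Pr[g\ge t]=z$.

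We use the following result [14, Theorem 3.5]. Under the Small-Set Expansion Hypothesis, for all $q\in\mathbb N$ and $\varepsilon,\gamma>0$, it is NP-hard to distinguish these two cases:

- **Yes:** some set $S$ has $\mu(S)=1/q$ and $\partial S\le(\varepsilon+o(\varepsilon))/q$.
- **No:** every set $S$ has $\partial S\ge\mu(S)\,\Phi_\varepsilon(\mu(S))-\gamma$.

*Parameters.* Let $q$ be large, and define $t_0$ by $\Pr[g\ge t_0]=q^{-1/2}$. Then $t_0^2\gtrsim\log q$. Choose $\varepsilon\le1/t_0^2$ so small that the Yes case gives $\partial S\le2\varepsilon/q$.

Write $g'=(1-\varepsilon/2)g+\sigma g''$, where $g''$ is an independent standard Gaussian and $\varepsilon/2\le\sigma^2\le\varepsilon$. Let $t\ge t_0$. If $t\le g<t+\sigma$ and $g''\le-1$, then $g'<t$. Also, $\Pr[g\ge t+\sigma]\le e^{-t\sigma}\Pr[g\ge t]$. So, for $0<z\le q^{-1/2}$,
$$\Phi_\varepsilon(z)\ge\varphi:=\Pr[g''\le-1]\,(1-e^{-t_0\sigma}).$$
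As $t_0\sigma\le1$, we have $\varphi^2\gtrsim\varepsilon\log q$. Set $\gamma=\varphi/(2q^2)$.

*Reduction.* Let $k=q|V_H|$ and $M=qk$. Replace each node $a$ by $n_a=\lceil M\mu(a)\rceil$ copies. Then $M\le n\le M+k/q$, so $q\le n/k\le q+1$. Join copies of distinct nodes $a,b$ with weight $M\,H(a,b)/(\varepsilon n_an_b)$. Join distinct copies of the same node $a$ with weight $q/n_a$.

Let $\Pi$ be the projection that averages over the copies of each node. It commutes with $L$, and all eigenvalues of $L$ on $\ker\Pi$ are at least $q$. A vector $f$ in the range of $\Pi$ can be read as a function on $V_H$, and
$$f^\top Lf=\frac M\varepsilon D(f),\qquad D(f)=\frac12\sum_{a,b}H(a,b)(f_a-f_b)^2 .$$

*Yes case.* Let $\tilde S$ be the set of copies of $S$. Then $k\le|\tilde S|\le2k\le n/2$. The centered indicator $y$ of $\tilde S$ has $\|y\|_2^2\ge k/2$ and $y^\top Ly\le2k$. Jensen's inequality for the convex function $(1+z)^{-2}$, applied to the spectrum of $L$, gives
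$$\mathcal P(\mathbf 1_{\tilde S})=\|Ry\|_2^2\ge\|y\|_2^2/25\ge k/50 .$$
The indicator of a uniform $k$-subset of $\tilde S$ has mean $(k/|\tilde S|)\mathbf 1_{\tilde S}$. By convexity, some $k$-set has polarization at least $k/200$.

*No case.* Let $|X|=k$ and $h=R\Pi\mathbf 1_X$. Then $h\in[0,1]^n$ has sum $k$ and lies in the range of $\Pi$. Let $f=(h-q^{-1/2}\mathbf 1)_+$. Entrywise, $h^2\le f^2+2q^{-1/2}h$. Therefore
$$\mathcal P(\mathbf 1_X)\le\|h\|_2^2+k/q^2\le\|f\|_2^2+3k/\sqrt q.\tag{8}$$
Let $\nu=\sum_{a\in V_H}\mu(a)f_a^2$, so that $\|f\|_2^2\le M\nu+k/q$. If $\nu\le q^{-2}$, then $\|f\|_2^2\le2k/q$.

Suppose instead that $\nu>q^{-2}$. Then $\|f\|_2^2\le2M\nu$. The support of $f$ contains at most $k\sqrt q$ copies, so it has $\mu$-measure at most $q^{-1/2}$. Apply the No condition to the sets $\{a:f_a^2>z\}$, integrate over $z\in[0,1]$, and use Cauchy–Schwarz:
$$\frac{\varphi\nu}2\le\varphi\nu-\gamma\le\frac12\sum_{a,b}H(a,b)\,|f_a^2-f_b^2|\le\sqrt{2\nu D(f)} .$$
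Thus $D(f)\ge\varphi^2\nu/8$, and
$$f^\top Lf\ge\frac{\varphi^2}{16\varepsilon}\|f\|_2^2\gtrsim\|f\|_2^2\log q .$$
On the other hand, Lemma 1(a) with $\Delta=1$ gives $f^\top Lf\le f^\top\Pi\mathbf 1_X\le\sqrt k\,\|f\|_2$. Hence $\|f\|_2^2\lesssim k/\log^2q$.

In both subcases, (8) gives $\mathcal P(\mathbf 1_X)\lesssim k/\log^2q$. The optimum in the Yes case is therefore $\Omega(\log^2q)$ times the optimum in the No case. ∎
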